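\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lla}{\langle\!\langle}
\newcommand{\rra}{\rangle\!\rangle}

\title{\bf Microscopic Spectrum of the Staggered QCD Dirac Operator from a Condensate and Zero-Mode Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $SU(N_c)$ lattice gauge theory with $N_c\geq3$ and staggered fermions in three or more dimensions, at any fixed coupling. The theory may be quenched, or contain any number of possibly rooted sea quarks. We make two assumptions about valence quarks with masses on the scale of the inverse volume. The first is that their condensate converges in mean square to a non-zero constant. The second is that their pion correlator is bounded and decays to its zero momentum value, uniformly in the rescaled mass. From these we prove that the smallest Dirac eigenvalues converge jointly to those of the chiral unitary random matrix ensemble, and that each of the corresponding eigenvectors is locally a Gaussian wave. No effective Lagrangian, supersymmetry or small parameter is used. The two assumptions are not themselves proved here.
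\end{abstract}

\section{Introduction and Summary}

The eigenvalues of the Euclidean Dirac operator closest to the origin carry the order parameter for chiral or flavour symmetry breaking in QCD \cite{bc}. Shuryak, Verbaarschot and Zahed conjectured that in the broken phase these eigenvalues, measured in units of their spacing, are distributed exactly like those of a large Gaussian random matrix with the same symmetries \cite{svz}.

Field theoretical derivations were given in four dimensions in \cite{dotv} and in three dimensions by Szabo \cite{szabo}. They introduce valence quarks with bosonic ghost partners, select a breaking pattern for the resulting flavour supersymmetry, and replace the gauge theory by an integral over constant Goldstone fields. Each higher correlation function needs more valence quarks, and hence a further assumption of this kind. In this paper we will prove, for the standard staggered lattice theory, that assumptions about the condensate and the pion correlator alone determine the whole microscopic spectrum.

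Let $\Lambda=(\Z/L\Z)^d$ with $L$ even, so that there are $V=L^d/2$ sites of each parity. For an even site $x$ and a neighbour $y$ put $W_{xy}=\pm U_{xy}$, where $U_{xy}\in SU(N_c)$ is the link variable and the sign is the usual staggered one. The Dirac operator and the gauge field measure are
\begin{equation}
D=\begin{pmatrix}0&W\\-W^\dagger&0\end{pmatrix},\qquad
d\mathbb P_L\propto e^{-S[U]}\prod_f\det(D+\omega_f/V)^{n_f}\,dU .
\label{model}
\end{equation}
The product is finite, the $\omega_f>0$ are fixed, and the $n_f>0$ are real, so that rooted determinants are allowed. The empty product gives the quenched theory. We take $S$ to be the Wilson action at any fixed finite coupling, plus any finite number of terms $-n\ln\det(D+M)$ for heavy quarks of fixed mass $M>0$.

The eigenvalues of $D$ are $\pm i\lambda_j/V$ with $0\leq\lambda_1\leq\lambda_2\leq\cdots$, where
\[
Wv_j=(\lambda_j/V)\,u_j ,\qquad W^\dagger u_j=(\lambda_j/V)\,v_j .
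\]
The $u_j$ live on even sites and the $v_j$ on odd sites. Both families are orthonormal for the sum over sites divided by $V$. For a valence quark of mass $\omega/V$, the condensate, the pion correlator and its zero momentum value on the even sublattice are
\begin{gather}
s(\omega)=L^{-d}\tr(D+\omega/V)^{-1}=\sum_j\frac{\omega}{\lambda_j^2+\omega^2},\\
\Pi_\omega(x)=\E\,\bigl|(D+\omega/V)^{-1}_{0x}\bigr|^2,\qquad
\bar\Pi_\omega=\frac1V\sum_{x\ {\rm even}}\Pi_\omega(x).
\end{gather}
Here $|\cdot|$ is the Hilbert--Schmidt norm in colour space. Our assumptions are as follows.
\begin{itemize}
\item[(H1)] \emph{Condensate.} There is a constant $\Sigma_0>0$ such that
\[
\lim_{\omega\to\infty}\limsup_{L\to\infty}\E\,|s(\omega)-\Sigma_0|^2=0 .
\]
\item[(H2)] \emph{Zero-mode dominance.} There is a bounded function $\varepsilon$ on $\Z^d$, tending to zero at infinity along the even sites, such that for all $x\in\Z^d$ and $\omega\geq1$,
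\[
\limsup_{L\to\infty}\bigl(\Pi_\omega(x)-\bar\Pi_\omega\bigr)\leq\varepsilon(x).
\]
\end{itemize}
The exchange of a Goldstone boson is expected to give (H2) with $\varepsilon(x)\sim|x|^{2-d}$, but we will not need a rate in either hypothesis.

Let $\nu=\sum_fn_f$, and let $\mathbb B_\nu$ be the law of the Bessel process. This is the determinantal process $0<\zeta_1<\zeta_2<\cdots$ with kernel
\begin{equation}
\sqrt{\zeta\zeta'}\;\frac{\zeta J_{\nu+1}(\zeta)J_\nu(\zeta')-\zeta'J_{\nu+1}(\zeta')J_\nu(\zeta)}{\zeta^2-\zeta'^2}.
\end{equation}

\begin{theorem}\label{main}
Let $d\geq3$ and $N_c\geq3$, and assume {\rm(H1)} and {\rm(H2)}. Then for every $k$ the variables $2\Sigma_0\lambda_1,\dots,2\Sigma_0\lambda_k$ converge jointly in law, as $L\to\infty$, to the $k$ smallest points of the process with law
\begin{equation}
{\rm const}\cdot\prod_f\prod_j\Bigl(1+\frac{(2\Sigma_0\omega_f)^2}{\zeta_j^2}\Bigr)^{n_f}\,d\mathbb B_\nu .
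\label{limit}
\end{equation}
\end{theorem}

The law (\ref{limit}) is the massive chiral unitary ensemble \cite{massive} at zero topological charge. Our second result describes the eigenvectors. Given $U$, let $\phi_\omega$ be the centred complex Gaussian field on the even sites with covariance $m(m^2-D^2)^{-1}$, where $m=\omega/V$. Let $\tau_z$ denote translation by $z$.

\begin{theorem}\label{waves}
Make the assumptions of Theorem~\ref{main}. Fix $j$, and let $\Phi$ be a continuous compactly supported function of finitely many links and finitely many values of a field on the even sites. Then
\[
\lim_{\omega\to\infty}\limsup_{L\to\infty}\E\,\Bigl|\frac1V\sum_{z\ {\rm even}}\Bigl[\Phi(\tau_zU,\tau_zu_j)-\Phi\bigl(\tau_zU,\Sigma_0^{-1/2}\tau_z\phi_\omega\bigr)\Bigr]\Bigr|=0 .
\]
\end{theorem}

Both theorems are conditional. We do not establish (H1) or (H2) at any coupling, and the known proof of symmetry breaking at infinite coupling \cite{ss} does not supply these valence estimates. The lattice spacing is held fixed throughout. In particular, for $d=3$ the hypotheses lead to the chiral ensemble, whose quenched density is $\frac\zeta2(J_0^2+J_1^2)$, and not to the flat density found in \cite{szabo} for continuum fermions. A chiral pattern has indeed been seen in simulations of three-dimensional staggered fermions \cite{bbp}.

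Recent proofs of universality for sparse random operators use the structure of a random graph \cite{hhw} or weak disorder \cite{anderson}. Equidistribution of eigenvectors, in a quantitative form, was used to deduce eigenvalue statistics for band matrices in \cite{beyy}. Gaussian waves were obtained for random regular graphs in \cite{bs}. Our last step follows Bourgade and Huang \cite{bh}, who showed that microscopic loop equations characterize random matrix statistics. Induction and maximum principles are used for the same purpose by Riabov \cite{riabov}, who also announces a characterization of the Bessel process obtained with Bourgade. We give a short argument suited to the weak moment bounds available here.

The new part is the derivation of the loop equations from the gauge theory. We introduce a ghost quark field, and vary the links only in directions which leave this field essentially unchanged at distant sites. Such directions exist on a single link once $N_c\geq3$. The corresponding Schwinger--Dyson equations force the low modes to obey Wick's rule at fourth order, and that closes the loop equations.

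In section~2 we construct the infinite volume limit. In section~3 we study the variations just described, obtain Wick's rule, and prove Theorem~\ref{waves}. Section~4 derives the microscopic Ward identities, and section~5 solves them to prove Theorem~\ref{main}. Appendix~A justifies integration by parts in the limit. Appendix~B shows that the local condensate is non-degenerate in colour space.

\section{Local Scaling Limit}

In this section we pass to a limit which retains both the microscopic spectrum and the local structure of the modes. We assume (H1) and (H2) from now on. The letters $x,z$ denote even sites, $y$ an odd site, and $a$ a site of either parity. Every argument has a mirror image in which the two sublattices are exchanged.

\subsection{Quark Propagator}

It is convenient to use the Hermitian operator $H=\bigl(\begin{smallmatrix}0&W\\W^\dagger&0\end{smallmatrix}\bigr)$ and its resolvent
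\[
G(\omega)=(H-i\omega/V)^{-1}=\Gamma(\omega)+iK(\omega),
\]
whose blocks agree with those of $(D+\omega/V)^{-1}$ up to phases. The Hermitian matrix $\Gamma$ connects sites of opposite parity, while $K\geq0$ connects sites of equal parity. Put $k_j(\omega)=\omega/(\lambda_j^2+\omega^2)$ and $\gamma_j(\omega)=\lambda_j/(\lambda_j^2+\omega^2)$. Then
\begin{equation}
K_{xx'}=\sum_jk_j\,u_j(x)u_j(x')^\dagger,\qquad
\Gamma_{yx}=\sum_j\gamma_j\,v_j(y)u_j(x)^\dagger,
\label{spectral}
\end{equation}
and similarly for $K_{yy'}$.

By the staggered shift symmetry, $\E|G_{aa'}|^2=\Pi_\omega(a'-a)$. The resolvent identity gives $V^{-1}\sum_a\Pi_\omega(a)=\E\,s(\omega)/\omega$. Since $s(\omega)/\omega$ is decreasing, the hypotheses imply
\begin{equation}
\E\,s(\omega)^2\leq C,\qquad \Pi_\omega(a)\leq C,\qquad\frac1V\sum_a\Pi_\omega(a)\leq\frac C\omega\qquad(\omega\geq1)
\label{apriori}
\end{equation}
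after taking $\limsup_L$. For $\omega<1$ the same bounds hold with $C$ depending on $\omega$, because the spectral coefficients of $G(\omega)-G(1)$ are $O(k_j(1))$. We also have the tail bound
\begin{equation}
\limsup_L\,\E\sum_{\lambda_j>M}\lambda_j^{-2}\leq\limsup_L\frac{2\,\E\,s(M)}M\leq\frac CM\qquad(M\geq1).
\label{tail}
\end{equation}

Our ghost field is $\phi=G(1)\sigma$, where $\sigma$ is independent of $U$ and has independent complex Gaussian entries of variance $1/V$. Given $U$ it has covariance $K(1)$. Its even and odd parts are therefore
\begin{equation}
u=\sum_jk_j(1)^{1/2}\,\xi_j\,u_j,\qquad v=\sum_jk_j(1)^{1/2}\,\xi_j'\,v_j,
\label{ghost}
\end{equation}
where the $\xi_j,\xi_j'$ are standard complex Gaussians, independent of each other and of $U$. Finally, put
\[
\ell(\omega)=\sum_j\ln\frac{\lambda_j^2+\omega^2}{\lambda_j^2+1}.
\]

\subsection{Volume Averages}

Restrict $\omega$ to a countable dense subset of $(0,\infty)$ containing the positive integers and the $\omega_f$. Choose an infinite sequence of independent uniform even sites. Regard each as the origin of a copy of $\Z^d$, and call these copies \emph{patches} $0,1,2,\dots$. We record the variables
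\[
\hbox{staggered signs},\quad W_{xy},\quad G_{aa'}(\omega),\quad\phi(a),\quad\ell(\omega),
\]
with sites ranging over all patches, and call them the \emph{coordinates}. We also record $\lambda_j\in[0,\infty]$, $u_j(x)$, $v_j(y)$, $\xi_j$ and $\xi'_j$.

All of these variables are tight. We pass to an arbitrary subsequence of $L$ along which they converge jointly in law, and from now on work with the limit. By Fatou's lemma all entries $G_{aa'}(\omega)$ are bounded in $L^2$, uniformly for $\omega\geq1$, and
\begin{equation}
\E|G_{aa'}(\omega)|^2\leq C/\omega\qquad\hbox{if $a,a'$ lie in different patches}.
\label{far}
\end{equation}

By (\ref{tail}), the series for $s$, $\ell$, $K$, $\phi$ and $\Gamma(\omega)-\Gamma(\omega')$ remain valid in the limit. So does the series (\ref{spectral}) for $\Gamma$ between different patches, in the $L^2$ sense. In particular, $u_j(x)$, $v_j(y)$ and $\phi(a)$ have finite fourth moments conditionally on the spectrum. Within each patch, $H\Gamma(\omega)=1$. Since $s(\omega)\to\Sigma_0>0$ in $L^2$, every $\lambda_j$ is finite.

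The data of a patch consist of its signs, links, modes and internal entries of $G$. They are exchangeable jointly with the spectrum. By de Finetti's theorem the patches are independent with a common random law $\mu$, conditionally on the $\sigma$-field $\mathcal G$ generated by $\mu$, the spectrum and the $\xi_j,\xi_j'$. Since each patch can be translated separately, $\mu$ is invariant under even translations. We write $\langle\cdot\rangle=\E[\,\cdot\,|\mathcal G]$. This is the limit of the volume average in a fixed configuration.

An \emph{even field} $F$ is obtained by translating a $\mathbb C^{N_c}$-valued function of $\mathcal G$ and the patch data. Even fields have the inner product $(F,F')=\langle F(0)^\dagger F'(0)\rangle$, and odd fields are treated likewise. Let $\mathcal I$ be the $\sigma$-field of translation invariant functions of $\mathcal G$ and patch $0$.

\begin{lemma}\label{ergodic}
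We have $\E[u_i(0)^\dagger u_j(0)\,|\,\mathcal I]=\delta_{ij}$, and likewise for the $v_j$.
\end{lemma}

\begin{proof}
Let $X$ be the set of even sites in a cube of patch $0$, and put $M_{ij}=|X|^{-1}\sum_{x\in X}u_i(x)^\dagger u_j(x)$. At finite $L$ the average of $M_{ij}$ over the origin is $\delta_{ij}$. Moreover $\bar\Pi_1=\E\sum_jk_j(1)^2$. Thus (\ref{spectral}) gives
\[
\E\sum_{i,j}k_i(1)k_j(1)\,|M_{ij}-\delta_{ij}|^2=\frac1{|X|^2}\sum_{x,x'\in X}\bigl(\Pi_1(x-x')-\bar\Pi_1\bigr).
\]
Let $L\to\infty$ and then let the cube grow. By (H2) and Fatou's lemma, $M_{ij}\to\delta_{ij}$ in probability. The ergodic theorem identifies this limit with the conditional expectation.
\end{proof}

In particular the $u_j$ are orthonormal even fields. Let $\mathcal H$ be their closed span, and let $P$ be the orthogonal projection onto $\mathcal H$.

\subsection{Schwinger--Dyson Equations}

Choose integers $\eta_n\to\infty$ along which every entry of $G(\eta_n)$ inside a patch converges weakly in $L^2$. Write the limit as
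\[
G^\infty=\Gamma^\infty+i\rho .
\]
The matrix $\rho\geq0$ is the local condensate. By Mazur's lemma, any finite set of entries of $G^\infty$ is a strong $L^2$ limit of convex combinations of the $G(\eta_n)$ with $n$ arbitrarily large. We call a measurable function of the signs, the links and $G^\infty$ \emph{slow}. Let $\mathcal S$ be generated by the slow variables of the patches $1,2,\dots$. By the law of large numbers, the volume average of a slow variable is $\mathcal S$-measurable.

Fix an orthonormal basis of traceless Hermitian colour matrices. Let $\alpha$ label a link $(x,y)$ of patch $0$ together with a basis element $T$. Define a derivation by $\partial_\alpha W_{xy}=iW_{xy}T$, and put $B_\alpha=\partial_\alpha H$. It acts on the remaining coordinates as it does at finite $L$:
\begin{equation}
\begin{aligned}
\partial_\alpha\Gamma&=-\Gamma B_\alpha\Gamma+KB_\alpha K, &\qquad \partial_\alpha K&=-\Gamma B_\alpha K-KB_\alpha\Gamma,\\
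\partial_\alpha\phi&=-G(1)B_\alpha\phi, & \partial_\alpha\ell(\omega)&=\tr B_\alpha\bigl(\Gamma(\omega)-\Gamma(1)\bigr).
\end{aligned}
\label{rules}
\end{equation}
The logarithmic derivative of the measure (\ref{model}) is
\begin{equation}
Q_\alpha=-\partial_\alpha S+\sum_fn_f\tr B_\alpha\Gamma(\omega_f)\in L^2 .
\label{score}
\end{equation}
Here $\partial_\alpha S$ is a bounded continuous function of the signs and links of the patch. For heavy quarks this follows by approximating $(D+M)^{-1}$ uniformly by polynomials in $D$.

Given finitely many $\alpha$, any finite family of coordinates can be enlarged to a finite family closed under (\ref{rules}). We always include the masses $1$ and $\omega_f$ in it. A \emph{test function} is a compactly supported $C^1$ function of such a family. The next two lemmas are proved in the appendices.

\begin{lemma}\label{ibp}
Let the $h_\alpha$ be finitely many $C^1$ functions of a closed finite family of coordinates. Let $X_0$ be the collection of those entries of $G$ in the family for which both sites are endpoints of the links being varied. If $\sum_\alpha\partial_\alpha h_\alpha$ and all the $(1+|X_0|)h_\alpha$ are integrable, then
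\[
\E\Bigl[\sum_\alpha(\partial_\alpha+Q_\alpha)h_\alpha\,\Big|\,\mathcal S\Bigr]=0 .
\]
\end{lemma}

\begin{lemma}\label{nondeg}
Almost surely, $\rho$ and $K(1)$ are positive definite on every set of fewer than $2d$ sites of equal parity in a patch.
\end{lemma}

Thus the values of $\phi$ on fewer than $2d$ sites of each parity have a joint density, conditionally on the links. They almost surely avoid any given proper real algebraic subset. We refer to this as \emph{general position}.

\section{Variations at Fixed Ghost Field}

We will now compute the projection onto the low modes of certain composite fields built from $\phi=(u,v)$.

\subsection{The Basic Identity}

Fix an odd site $y$ in patch $0$ and two of its neighbours $x_1,x_2$. For an even field $F$ write $\hat F_i=W_{x_iy}^\dagger F(x_i)$. We consider even fields $F(z)$ which are finite sums of terms of one of the four types below, each term being multiplied by a bounded slow variable. Here $f$ is a smooth, compactly supported, vector or matrix valued function of finitely many values of the indicated field near $z$. A pair $T_1,T_2$ of traceless \emph{complex} matrices is \emph{admissible} for a given type if it obeys the conditions on the right:
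\[
\begin{array}{lll}
{\rm(a)}&f(v)\qquad&T_iv(y)=T_i^\dagger v(y)=0\quad(i=1,2),\\[2pt]
{\rm(b)}&f(v)\,u(z)&\hbox{those of (a), and }\ T_1\hat u_1+T_2\hat u_2=0,\\[2pt]
{\rm(c)}&f(v)\,\overline{u(z)}\qquad&\hbox{those of (a), and }\ T_1^\dagger\hat u_1+T_2^\dagger\hat u_2=0,\\[2pt]
{\rm(d)}&f(u)&T_1\hat u_1+T_2\hat u_2=T_1^\dagger\hat u_1+T_2^\dagger\hat u_2=0 .
\end{array}
\]

\begin{lemma}\label{basic}
Let $F$ be of one of these types, and let $\chi=PF$. Almost surely, every admissible pair satisfies $T_1\hat\chi_1+T_2\hat\chi_2=0$.
\end{lemma}

\begin{proof}
The admissible pairs form the kernel of a complex linear map whose entries are polynomials in $\hat u_1,\hat u_2,v(y)$ and their conjugates. By general position we may work on the open set where its rank is maximal. There the kernel is spanned by countably many smooth compactly supported sections, and it suffices to treat one of them.

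Expand this section in the Hermitian basis, with coefficients $t_\alpha$. Put $Y=\sum_\alpha t_\alpha\partial_\alpha$ and $B=YH$. Then
\[
(B\phi)(x_i)=iW_{x_iy}T_iv(y),\qquad(B\phi)(y)=-i(T_1\hat u_1+T_2\hat u_2).
\]
We have $Y\phi=-(\Gamma(1)+iK(1))B\phi$, and $Y\bar\phi$ is the conjugate of the same expression with $T_i^\dagger$ in place of $T_i$. Let $z$ be the origin of another patch, and compute $YF(z)$ with the slow factors held constant. Admissibility says exactly that all terms containing $\Gamma(1)$ vanish. Hence, in components, $YF(z)$ is a finite sum of terms
\begin{equation}
F'(z)\,K_{a'a}(1)\times(\hbox{bounded variable of patch }0),\qquad|F'(z)|\leq C(1+|u(z)|),
\label{rest}
\end{equation}
or the same with $K$ conjugated. Here $a\in\{x_1,x_2,y\}$ and $a'$ is near $z$. Note that $|K_{a'a}|^2\leq\tr K_{aa}\tr K_{a'a'}$. Also $|F'(z)|^2\tr K_{a'a'}(1)$ is integrable, since $K(1)\in L^2$ and $\E|u(z)|^4\leq2\,\E(\tr K_{zz}(1))^2$.

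Let $h$ be a test function, and choose the patch of $z$ among those on which $h$ does not depend. For $\eta=\eta_n$, apply Lemma~\ref{ibp} to
\[
h_\alpha=h\,t_\alpha\,\theta\;\eta\Gamma_{yz}(\eta)F(z),
\]
where $\theta$ is a smooth cutoff at size $M$ of the entries of $G(\eta)$ on $\{x_1,x_2,y\}$. The slow factors in $F(z)$ are $\mathcal S$-measurable and so are not differentiated. The integrability conditions follow from (\ref{rest}) and the Cauchy--Schwarz inequality.

Now average over the patch of $z$. By (\ref{spectral}), this replaces $\eta\Gamma_{yz}(\eta)F(z)$ and $\eta K_{xz}(\eta)F(z)$ by the values at $y$ and $x$ of
\[
R_\eta F=\sum_j\frac{\eta\lambda_j}{\lambda_j^2+\eta^2}\,(u_j,F)\,v_j,\qquad
P_\eta F=\sum_j\frac{\eta^2}{\lambda_j^2+\eta^2}\,(u_j,F)\,u_j .
\]
Both operators are contractions. We can then send $M\to\infty$, since $|Y\theta|\leq C|G(\eta)|1_{|G(\eta)|\geq M}$ for the entries in question. Using (\ref{rules}) we arrive at
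\begin{equation}
\E\bigl[h\,K_{yy}(\eta)\,(BP_\eta F)(y)\bigr]=\E\bigl[A_\eta\,(R_\eta F)(y)\bigr]-\E\bigl[h\,\eta\Gamma_{yz}(\eta)\,YF(z)\bigr],
\label{key}
\end{equation}
where $A_\eta=h\,(\Gamma(\eta)B)_{yy}-\sum_\alpha(\partial_\alpha+Q_\alpha)(ht_\alpha)$ is bounded in $L^2$ uniformly in $\eta$.

As $\eta\to\infty$ we have $R_\eta\to0$ and $P_\eta\to P$ strongly. So the first term on the right of (\ref{key}) tends to zero. For the second term, expand $K_{a'a}(1)$ in modes. Let $F_j$ be the field $F'(z)$ multiplied by the relevant component of the $j$-th mode at $a'$, or by its conjugate. Each term (\ref{rest}) then contributes at most $C\,\E\sum_jk_j(1)\|R_\eta F_j\|$. This tends to zero by dominated convergence, because
\[
\sum_jk_j(1)\|F_j\|\leq s(1)^{1/2}\,\bigl\langle|F'(z)|^2\tr K_{a'a'}(1)\bigr\rangle^{1/2}
\]
is integrable.

On the left of (\ref{key}), $K_{yy}(\eta_n)$ converges weakly in $L^2$ and $P_{\eta_n}F$ converges strongly. Therefore
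\[
\E\bigl[h\,\rho_{yy}\,(T_1\hat\chi_1+T_2\hat\chi_2)\bigr]=0
\]
for every test function $h$. The variable multiplying $h$ is a measurable function of the coordinates, since $(P_\eta F)(x)$ is the limiting average of $\eta K_{xz}(\eta)F(z)$ over the patches. It must therefore vanish. Finally, $\rho_{yy}$ is invertible by Lemma~\ref{nondeg}.
\end{proof}

\subsection{Colour Algebra}

\begin{lemma}\label{project}
If $F$ is of type {\rm(a)} or {\rm(c)}, then $PF=0$. If $F$ is of type {\rm(b)} or {\rm(d)}, then $PF$ is a $\mathcal G$-measurable scalar multiple of $u$.
\end{lemma}

\begin{proof}
Fix $x=x_1$ and put $q_y=W_{xy}v(y)$ for its neighbours $y$. First take $T_2=0$ and $T_1=bc^\dagger$, with colour vectors $b\neq0$ and $c\perp b$. Whenever this pair is admissible, Lemma~\ref{basic} gives $c\perp\hat\chi_1$.

For type (a), every $c\perp v(y)$ can be used, by choosing $b$ orthogonal to $c$ and $v(y)$. So $\chi(x)$ is parallel to each $q_y$, and it vanishes by general position.

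For type (c) we need in addition $b\perp\hat u_1$. If $N_c\geq4$ this can always be arranged, and we conclude as before. If $N_c=3$, take $b$ orthogonal to $\hat u_1$ and $v(y)$, and let $c$ be the component of $\hat u_1$ orthogonal to $v(y)$. Then $\chi(x)$ is orthogonal to the projection of $u(x)$ onto $q_y^\perp$. For three neighbours $y$ these projections form a basis, by general position. Indeed they do so when the $q_y$ are the coordinate vectors and $u(x)=(1,1,1)$. Hence $\chi(x)=0$.

For type (b), every $c$ orthogonal to $\hat u_1$ and $v(y)$ can be used. So $\chi(x)\in{\rm span}(u(x),q_y)$ for each $y$. Since $u(x),q_y,q_{y'}$ are linearly independent,
\begin{equation}
\chi(x)=\beta(x)\,u(x)
\label{parallel}
\end{equation}
for a scalar $\beta(x)$. For type (d), every $c\perp\hat u_1$ can be used, with $b$ orthogonal to $c$ and $\hat u_1$. This gives (\ref{parallel}) directly.

In both of these cases there is also an admissible pair with $T_1\hat u_1=-T_2\hat u_2=w\neq0$. For type (b), take any non-zero $w\perp v(y)$. The traceless operators on $v(y)^\perp$ map any non-zero vector to any other, because this space has dimension at least two. For type (d), take $w$ orthogonal to $\hat u_1$ and $\hat u_2$, and put $T_i=\pm(w\hat u_i^\dagger+\hat u_iw^\dagger)/|\hat u_i|^2$. Lemma~\ref{basic} now gives $\beta(x_1)=\beta(x_2)$.

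Thus $\beta$ is constant over the patch, so it is $\mathcal I$-measurable. By Lemma~\ref{ergodic},
\[
\langle|\beta|^2\rangle\,\|u\|^2=\|\chi\|^2<\infty,\qquad(u_j,\chi)=\langle\beta\rangle\,(u_j,u).
\]
Since $\chi\in\mathcal H$, it follows that $\chi=\langle\beta\rangle u$.
\end{proof}

\subsection{Wick's Rule}

For a link $(0,y)$ and a basis matrix $T$, put $J_{ij}=u_i(0)^\dagger W_{0y}Tv_j(y)$. Let $\lla\cdot\rra$ denote the volume average summed over $y$ and $T$.

\begin{lemma}\label{wick}
There is a random variable $\kappa>0$, measurable with respect to both $\mathcal G$ and $\mathcal S$, such that
\begin{equation}
\lla J_{ij}\bar J_{kl}\rra=\kappa\,\delta_{ik}\delta_{jl},\qquad\lla J_{ij}J_{kl}\rra=0 .
\label{wickrule}
\end{equation}
Moreover, $\langle u_i(0)^\dagger Av_j(y)\rangle=0$ for every square integrable slow matrix $A$.
\end{lemma}

\begin{proof}
Put $w=W_{0y}Tv(y)$, and let $\theta$ be a smooth cutoff of the values of $v$ next to the origin. For fixed $v$, the map $u\mapsto P\bigl(\theta\sum_{y,T}ww^\dagger u\bigr)$ is a bounded operator on $\mathcal H$. By type (b) of Lemma~\ref{project}, almost every $u$ is an eigenvector. The Gaussian vector $u$ is independent of $v$ and has full support in $\mathcal H$. Hence every vector is an eigenvector, and the operator is a scalar. In the same way, type (c) shows that $u\mapsto P\bigl(\theta\sum_{y,T}ww^{\top}\bar u\bigr)$ is zero. Type (a) applies to $\theta Av(y)$ once $A$ is truncated.

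We remove the cutoffs by dominated convergence, using the fourth moments of the modes. The resulting identities hold for almost all values of the $\xi'_j$, and are polynomial in any finite number of them. Comparing the terms of top degree gives the two vanishing statements, together with $\lla J_{ij}\bar J_{kl}\rra=\delta_{ik}\kappa_{jl}$ for some array $\kappa_{jl}$. The mirror argument shows that this quantity also has the form $\kappa'_{ik}\delta_{jl}$. This proves (\ref{wickrule}).

Summing (\ref{wickrule}) against $k_i(\eta)k_j(\eta')$ gives
\[
\kappa\,s(\eta)s(\eta')=\lla\tr K_{00}(\eta)\,W_{0y}T\,K_{yy}(\eta')\,TW_{0y}^\dagger\rra .
\]
Passing to the strongly convergent convex combinations, we get
\[
\kappa\,\Sigma_0^2=\lla\tr\rho_{00}\,W_{0y}T\,\rho_{yy}\,TW_{0y}^\dagger\rra .
\]
The right side is the volume average of a slow variable, and it is positive by Lemma~\ref{nondeg}.
\end{proof}

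\subsection{Gaussian Waves}

\begin{proof}[Proof of Theorem~\ref{waves}]
By uniform approximation we may take $\Phi$ to be real and smooth, and a product of a function of the links and a function of the field. For $\psi\in\mathcal H$ put $\mathcal F(\psi)=\langle\Phi(U,\psi)\rangle$. This function is Lipschitz, with a constant depending only on $\Phi$, and it is continuously differentiable.

By translation invariance, its gradient at $\psi=u$ is $PF$ for a field $F$ of type (d). By Lemma~\ref{project} and continuity, the gradient at every $\psi\neq0$ is a complex multiple of $\psi$. So $\mathcal F$ is constant on each circle $\psi\cos t+\psi'\sin t$ with $(\psi,\psi')=0$ and $\|\psi'\|=\|\psi\|$. Any two vectors of equal norm are joined by two such circles, through a vector orthogonal to both. Hence $\mathcal F$ depends only on the norm.

The field $\phi_\omega$ can be represented as $\sum_ik_i(\omega)^{1/2}\xi_iu_i$. Its squared norm has conditional mean $s(\omega)$ and conditional variance at most $s(\omega)/\omega$. Consequently
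\[
\E\bigl|\mathcal F(u_j)-\mathcal F(\Sigma_0^{-1/2}\phi_\omega)\bigr|\leq C\,\E|s(\omega)-\Sigma_0|+C\omega^{-1/2}.
\]
The volume averages in the theorem converge jointly in law to these two values of $\mathcal F$, because they are approximated uniformly in $L$ by averages over finitely many patches. The constants do not depend on the subsequence, so (H1) completes the proof.
\end{proof}

\section{Microscopic Ward Identities}

We now use Wick's rule to obtain identities which involve the eigenvalues alone. Fix masses $\omega,\eta$, and put
\[
\Delta=\Gamma(\omega)-\Gamma(\eta),\qquad\delta_j=\gamma_j(\omega)-\gamma_j(\eta).
\]
Since $\delta_j=O(k_j(1))$, the mode expansion of $\Delta$ on a link is dominated by a square integrable variable. For any mass $\omega'$, and any square integrable slow matrix $A$ supported on the endpoints of the link, we claim that
\begin{equation}
\begin{aligned}
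\lla\tr A\Delta\rra&=0, &\quad \lla\tr B_\alpha K(\omega')B_\alpha K(\omega')\rra&=2\kappa\,s(\omega')^2,\\
\lla\tr B_\alpha\Delta B_\alpha\Gamma(\omega')\rra&=0, & \lla\tr(B_\alpha\Delta)\tr(B_\alpha\Gamma(\omega'))\rra&=2\kappa\sum_j\delta_j\gamma_j(\omega').
\end{aligned}
\label{contract}
\end{equation}
The first line follows by expanding in modes and using Lemma~\ref{wick}. The second line follows in the same way when $\Gamma(\omega')$ and $\gamma_j(\omega')$ are replaced by $\Gamma(\omega')-\Gamma(\eta_n)$ and $\gamma_j(\omega')-\gamma_j(\eta_n)$. We then pass to the convex combinations which converge to $\Gamma^\infty$. This matrix is slow, so it contributes nothing by the first identity, while $\gamma_j(\eta_n)\leq1/2\eta_n$.

Choose finitely many masses $\omega_l\geq\omega_0$ and exponents $p_l\geq0$. Consider the bounded ratio of determinants
\[
\mathcal R=\exp\Bigl(-\sum_lp_l\bigl(\ell(\omega_l)-\ell(\omega_0)\bigr)\Bigr).
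\]
We apply Lemma~\ref{ibp} to $h_\alpha=\mathcal R\tr B_\alpha\Delta$ on the links at the origin. All terms are at most quadratic in $G$, so the integrability conditions hold. By (\ref{rules}),
\begin{align*}
\partial_\alpha\tr B_\alpha\Delta={}&\tr(\partial_\alpha B_\alpha)\Delta-\tr B_\alpha\Delta B_\alpha\bigl(\Gamma(\omega)+\Gamma(\eta)\bigr)\\
&+\tr B_\alpha K(\omega)B_\alpha K(\omega)-\tr B_\alpha K(\eta)B_\alpha K(\eta).
\end{align*}
From (\ref{score}) and (\ref{contract}) we find
\begin{equation}
\lla(\partial_\alpha+Q_\alpha)h_\alpha\rra=2\kappa\,\mathcal R\Bigl(s(\omega)^2-s(\eta)^2+\sum_j\delta_jg_j\Bigr),
\label{divergence}
\end{equation}
where
\[
g_j=\sum_fn_f\gamma_j(\omega_f)+\sum_lp_l\bigl(\gamma_j(\omega_0)-\gamma_j(\omega_l)\bigr).
\]
The term $\partial_\alpha S$ has dropped out because it is slow.

Since $\kappa$ is measurable for both $\mathcal S$ and $\mathcal G$, the expectation of (\ref{divergence}) still vanishes after multiplication by $1_{\kappa>\epsilon}/2\kappa$. We let $\epsilon\to0$ and then $\eta\to\infty$. In the second limit $s(\eta)\to\Sigma_0$ in $L^2$, while $\sum_j\gamma_j(\eta)|g_j|\leq Cs(\eta)/\eta$. This yields the Ward identity
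\begin{equation}
\E\Bigl[\mathcal R\Bigl(s(\omega)^2-\Sigma_0^2+\sum_j\gamma_j(\omega)\,g_j\Bigr)\Bigr]=0 .
\label{ward}
\end{equation}

When all $p_l=0$ it gives $\E\,s(\omega)^2\leq\Sigma_0^2$ for every $\omega$. A zero eigenvalue would contribute $1/\omega$ to $s(\omega)$, so $\lambda_1>0$ almost surely.

\section{Spectral Correlation Functions}

It remains to show that (\ref{ward}) determines the law of the spectrum. We will do so using partition functions which contain only ghost quarks. For $t>0$ put
\[
\Psi(t)=\prod_j\frac{\lambda_j^2}{\lambda_j^2+t}\in(0,1),\qquad r(t)=\sum_j\frac1{\lambda_j^2+t}.
\]
Let $\E_0$ be the expectation obtained by reweighting with $\prod_f\Psi(\omega_f^2)^{n_f}$ and normalizing. This amounts to making the light sea quarks massless. Define
\[
Z_k(t_1,\dots,t_k)=\E_0\,\Psi(t_1)\cdots\Psi(t_k).
\]

In (\ref{ward}), let the $\omega_l$ consist of the sea masses with exponents $n_f$, together with $\sqrt{t_1},\dots,\sqrt{t_k}$ with exponent one. Take $\omega=\sqrt{t_1}$ and let $\omega_0\to0$. Dominated convergence gives
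\[
\E_0\Bigl[\prod_{l=1}^k\Psi(t_l)\Bigl(t_1r(t_1)^2+\nu\,r(t_1)+\sum_{l=1}^k\sum_j\frac{t_l}{(\lambda_j^2+t_1)(\lambda_j^2+t_l)}-\Sigma_0^2\Bigr)\Bigr]=0 .
\]
Since $\Psi'=-r\Psi$, this is the differential equation
\begin{equation}
t_1\partial_1^2Z_k-\nu\,\partial_1Z_k+\sum_{l=2}^kt_l\,\frac{(\partial_1-\partial_l)Z_k}{t_1-t_l}=\Sigma_0^2\,Z_k,\qquad\partial_l=\frac\partial{\partial t_l}.
\label{pde}
\end{equation}
The function $Z_k$ is smooth and symmetric, so (\ref{pde}) holds on all of $(0,\infty)^k$ by continuity. At $t_l=t_1$ the quotient equals $\frac12(\partial_1-\partial_l)^2Z_k$. Furthermore, $Z_k$ extends continuously to $[0,\infty]^k$. It vanishes when an argument is infinite, and reduces to $Z_{k-1}$ when an argument is zero.

\begin{lemma}\label{unique}
There is at most one sequence $Z_0=1,Z_1,Z_2,\dots$ with these properties.
\end{lemma}

\begin{proof}
Suppose that two sequences agree up to order $k-1$. Their difference at order $k$ solves (\ref{pde}) and vanishes on the boundary of $[0,\infty]^k$. If it is not zero then, after a change of sign if necessary, it has a positive interior maximum. There the gradient vanishes and all second directional derivatives are non-positive. So the left side of (\ref{pde}) is non-positive while the right side is positive, a contradiction.
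\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $X_j=\lambda_j^2$, $j\leq n$, have the Laguerre density proportional to
\[
\prod_{i<j}(X_i-X_j)^2\prod_jX_j^\nu\,e^{-\Sigma_0^2X_j/n}.
\]
It is classical that the points $2\Sigma_0\lambda_j$ converge in law to $\mathbb B_\nu$ as $n\to\infty$ \cite{forrester}. Integrate by parts with the vector field $\sum_j\frac{X_j}{X_j+t_1}\frac\partial{\partial X_j}$. This shows that the functions $Z_k$ of the Laguerre ensemble satisfy (\ref{pde}) with the extra term $\Sigma_0^2\,t_1\partial_1Z_k/n$ on the right. With no factors of $\Psi$ it gives $\E\,s(\omega)^2\leq\Sigma_0^2$, and hence the tail bound (\ref{tail}).

These functions therefore converge to the corresponding ones for the Bessel process. Their derivatives converge too, since they are holomorphic and bounded by one for ${\rm Re}\,t_l>0$. So the Bessel process satisfies (\ref{pde}). By Lemma~\ref{unique} it has the same functions $Z_k$ as our limit.

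The $Z_k$ are the joint moments of the bounded variables $\Psi(t)$, and the $-\lambda_j^2$ are the zeros of the entire function $1/\Psi$. Hence the points $2\Sigma_0\lambda_j$ have law $\mathbb B_\nu$ under $\E_0$. Undoing the reweighting gives (\ref{limit}). The answer does not depend on the subsequence chosen in section~2, so the full sequence converges.
\end{proof}

\appendix

\section{Integration by Parts}

In this appendix we prove Lemma~\ref{ibp}, at first without the conditioning on $\mathcal S$. For test functions the identity holds at finite $L$ by invariance of Haar measure, with the source $\sigma$ held fixed. There is an error only when the relevant parts of two patches overlap, and the probability of this tends to zero. The integrands are bounded and continuous, so the identity passes to the limit.

For general $h_\alpha$ we divide the non-compact coordinates into three groups. The first is $X_0$. The second, $X_1$, consists of the values of $\phi$ at the endpoints of the varied links, and the entries of $G$ with exactly one site at such an endpoint. The rest form $X_2$. By (\ref{rules}),
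\[
|\partial_\alpha X_0|\leq C|X_0|^2,\qquad|\partial_\alpha X_1|\leq C|X_0||X_1|,\qquad|\partial_\alpha X_2|\leq C(|X_0|+|X_1|^2).
\]
Multiply $h_\alpha$ by smooth cutoffs $\theta(X_i/M_i)$, $i=0,1,2$. Send $M_2$, $M_1$ and $M_0$ to infinity, in that order. The terms in which a cutoff is differentiated are bounded successively by
\[
C(M_0,M_1)\,|h_\alpha|/M_2,\qquad C(M_0)\,|h_\alpha|\,1_{|X_1|\geq M_1},\qquad C|h_\alpha||X_0|\,1_{|X_0|\geq M_0}.
\]
Each tends to zero in mean, which proves the unconditional identity.

Now let the $h_\alpha$ be test functions again. Let $A$ be a smooth bounded function, with bounded gradient, of finitely many signs, links and entries of $G^\infty$ in the patches $1,2,\dots$. Form $A_n$ by replacing $G^\infty$ with convex combinations of the $G(\eta_m)$, $m\geq n$, which converge to it strongly. By (\ref{rules}) and (\ref{far}),
\[
\E|\partial_\alpha A_n|\leq C/\eta_n .
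\]
Apply the unconditional identity to $A_nh_\alpha$ and let $n\to\infty$. This gives $\E[A\sum_\alpha(\partial_\alpha+Q_\alpha)h_\alpha]=0$. A monotone class argument extends it to all bounded $\mathcal S$-measurable $A$. The same three cutoffs then extend it to general $h_\alpha$. \qed

\section{Non-Degeneracy of the Local Condensate}

In this appendix we prove Lemma~\ref{nondeg}, for the even sublattice. A null vector of $K(1)$ annihilates every mode, so it is a null vector of every $K(\eta)$ and hence of $\rho$. It is therefore enough to treat $\rho$.

Weak limits do not preserve the non-linear rules (\ref{rules}), so we use a limit in law. Along a subsequence, $G(\eta_n)$ on patch $0$ converges in law, jointly with all the variables of section~2, to some $\tilde G=\tilde\Gamma+i\tilde K$. By the $L^2$ bounds, $\rho$ is the conditional expectation of $\tilde K$ given those variables. The pair $(W,\tilde G)$ is stationary under even translations, and
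\begin{equation}
\tilde K\geq0,\qquad H\tilde\Gamma=1,\qquad\E|\tilde K_{xx'}|^2\leq\varepsilon(x'-x),\qquad|\E\,\partial_\alpha h|\leq C\|h\|_{L^2}
\label{tilde}
\end{equation}
for test functions $h$ of $(W,\tilde G)$. The third property follows from (H2) and $\bar\Pi_\omega\leq C/\omega$. The fourth follows from Lemma~\ref{ibp} and (\ref{score}).

By Lemma~\ref{ergodic}, $\E[\tr\rho_{00}|\mathcal I]=\Sigma_0$. So almost surely $\rho$ does not vanish identically on the even sites. Hence the event $\mathcal A$ that $\tilde K$ does not vanish identically there has positive conditional probability almost surely. It suffices to prove the assertion for $\tilde K$ on $\mathcal A$.

\subsubsection*{Linear Relations}

We first recall a standard property of Dirichlet forms \cite{bouleau}. If $\Phi$ is a smooth real function on an open set of finitely many coordinates, then
\begin{equation}
\partial_\alpha\Phi=0\quad\hbox{almost surely on }\{\Phi=0\}.
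\label{locality}
\end{equation}
To see this, insert $h=h_0\,(\partial_\alpha\Phi)\,\epsilon\arctan(\Phi/\epsilon)$ into (\ref{tilde}), where $h_0\geq0$ is a test function supported in the open set. Letting $\epsilon\to0$ gives $\E[h_0(\partial_\alpha\Phi)^21_{\Phi=0}]=0$.

Regard $\tilde K$ as the Gram matrix of vectors $e_p$, where $p$ runs over pairs consisting of an even site and a colour. Let $I$ be a finite set of indices whose vectors are linearly independent, and let $\mathcal E$ be their span. Let $R$ be the set of even sites all of whose $N_c$ vectors lie in $\mathcal E$. Let $R^\circ$ be the set of odd sites all of whose neighbours lie in $R$.

If $p\notin I$ and $e_p\in\mathcal E$, there is a vector $c^p$ supported on $I\cup\{p\}$ with $c^p_p=1$ and $\tilde Kc^p=0$. We claim that
\begin{equation}
\tilde\Gamma c^p\ \hbox{vanishes outside }R^\circ .
\label{support}
\end{equation}
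Let $\Phi=\tilde K_{pp}-\tilde K_{pI}\tilde K_{II}^{-1}\tilde K_{Ip}$. This is the minimum of $c^\dagger\tilde Kc$ over vectors on $I\cup\{p\}$ with $c_p=1$, and it vanishes in the present situation. Applying (\ref{locality}) twice gives $\partial_\alpha^2\Phi=0$.

Put $w=B_\alpha\tilde\Gamma c^p$. The rules (\ref{rules}) give
\[
(\partial_\alpha\tilde K)c^p=-\tilde Kw,\qquad(c^p)^\dagger(\partial_\alpha^2\tilde K)c^p=2w^\dagger\tilde Kw .
\]
After time $t$ along the flow of $\partial_\alpha$, the quadratic form at $c=c^p+tc'$ is therefore
\[
t^2(c'-w)^\dagger\tilde K(c'-w)+O(t^3).
\]
Minimizing over $c'$ supported on $I$, we see that $\partial_\alpha^2\Phi=0$ forces $\sum_{p'}w_{p'}e_{p'}\in\mathcal E$. For the link $(x,y)$, the vector $w$ is supported at $x$ and equals $iW_{xy}T(\tilde\Gamma c^p)(y)$. If $(\tilde\Gamma c^p)(y)\neq0$, these vectors span $\mathbb C^{N_c}$ as $T$ varies. Then every neighbour $x$ of $y$ lies in $R$, which proves (\ref{support}). There are only countably many choices of $I$, $p$ and $\alpha$, so the claim holds for all of them simultaneously.

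\subsubsection*{Counting}

Let $R_n=R\cap[-n,n]^d$ and $r_n=|R_n|$. Let $R_n^\circ$ be the set of sites of $R^\circ$ adjacent to $R_n$. Suppose that a vector $\psi$ is supported on $R_n$, vanishes on $I$, and satisfies $W^\dagger\psi=0$ on $R_n^\circ$. For every index $p\notin I$ over $R_n$, (\ref{tilde}) and (\ref{support}) give
\[
\psi_p=(c^p)^\dagger\psi=(\tilde\Gamma c^p)^\dagger W^\dagger\psi=0 .
\]
So $\psi=0$. Counting dimensions, $N_cr_n-|I|\leq N_c|R_n^\circ|$.

Every link at a site of $R_n^\circ$ ends in $R_{n+2}$. The number of links leaving the set $R_{n+2}\cup R_n^\circ$ is thus
\begin{equation}
2d\,(r_{n+2}-|R_n^\circ|)\leq2d\,(r_{n+2}-r_n+|I|).
\label{boundary}
\end{equation}

First take $I=\emptyset$. Then $R=\{x:\tilde K_{xx}=0\}$ is a stationary random set. By (\ref{boundary}), only $O(n^{d-1})$ links join $R_n$ to the complement of $R^\circ$. By stationarity there are no such links at all. So $R$ is either empty or the whole even sublattice. On $\mathcal A$ we therefore have $\tr\tilde K_{xx}>0$ for every $x$.

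Next let $I\neq\emptyset$, and suppose that $R$ is infinite. By the isoperimetric inequality in $\Z^d$, the left side of (\ref{boundary}) is at least $r_{n+2}^{1-1/d}$. Hence $r_{n+2}^{1/d}-r_n^{1/d}\geq1/4d^2$ for large $n$, so $R$ has positive lower density.

On $\mathcal A$, the ergodic theorem shows that the density of sites with $\tr\tilde K_{xx}<\epsilon$ tends to zero with $\epsilon$. The restriction of $\tilde K$ to $R_n$ therefore has trace at least $\epsilon'n^d$ for some $\epsilon'>0$ and all large $n$. Its rank is at most $|I|$, so
\[
\liminf_{n\to\infty}\ n^{-2d}\sum_{x,x'\in[-n,n]^d}|\tilde K_{xx'}|^2\geq\epsilon'^2/|I| .
\]
But these averages tend to zero in mean by (\ref{tilde}). We conclude that, almost surely on $\mathcal A$, the sets $R$ and $R^\circ$ are finite for every $I$.

Finally, suppose that $\tilde K$ is singular on a finite set $X$ of even sites. Choose a maximal independent set $I$ of indices over $X$, and a further index $p$ over $X$. Then $c^p=Wg$, where $g=\tilde\Gamma c^p$ is non-zero and has finite support by (\ref{support}). For each of the $2d$ lattice directions, take a site of the support of $g$ which is extreme in that direction, and step once more in that direction. Since the links are invertible, $Wg$ is non-zero at each of the resulting $2d$ distinct sites. Hence $|X|\geq2d$. \qed

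\end{document}
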